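# Generalized regression for continuous time functional data with arbitrary exogenous stationary errors and missing responses: exact conditional minimax risk and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a generalized regression operator at a point $x$ of a semi-metric space from a continuous time record with missing responses. The errors are stationary given the design, that is, given the covariate and missingness paths. A bound on their variance is known, and the response satisfies a known Hölder condition of order $\beta$ at $x$. Nothing is assumed about their serial dependence. All risks are conditional on the design.

The benchmark is the average response that would have been recorded with the covariate held at $x$. We compute the minimax quadratic risk for this average exactly, for every design path and every horizon $T$. Suppose that, given the past at a fixed lag, a response is observed within distance $h$ of $x$ with probability at least $\phi(h)$. Then the minimax error is $O_P\big(h^\beta+\sqrt{\log(e/\phi(h))/(T\phi(h))}\big)$ whenever the second term tends to zero. A matching lower bound shows that the logarithm cannot be removed.

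When the conditional frequency of visits to the ball is of order $h^s$, the minimax error for the operator itself is of order $v+(\log T/T)^{\beta/(2\beta+s)}$, where $v$ bounds the standard deviation of the benchmark. The kernel estimator can be arbitrarily slow in the same setting. We also characterize the ergodic designs for which the benchmark can be recovered with vanishing minimax risk, and give finite sample intervals for it and for its quantile analogue.

**Keywords:** Balancing weights, continuous time ergodic processes, functional data, minimax risk, missing at random, stationary errors.

## 1 Introduction

Let $(\mathcal E,d)$ be a semi-metric space, possibly of infinite dimension. During $[0,T]$ one records a covariate $X_t\in\mathcal E$, an indicator $\zeta_t\in\{0,1\}$ and, when $\zeta_t=1$, a real response $Y_t$. For a given function $\psi_y$, the object of interest is
$$m=m_\psi(x,y)=\mathbb E(\psi_y(Y_t)\mid X_t=x).$$

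The classical continuous time theory rests on mixing conditions (Bosq, 1997, 1998). Chaouch and Laïb (2021), building on the discrete time work of Laïb and Louani (2010) and Ling et al. (2015), set out to do without them. For a kernel estimator they state the almost sure rate $h^\beta+\sqrt{\log T/(T\phi(h))}$, where $\phi$ is a small ball probability. In place of mixing, they assume that the errors are unpredictable from the past. This is a severe restriction in continuous time, where errors at nearby instants are necessarily correlated. It leaves open the question behind their work: what can be estimated, and how fast, when nothing is known about the dependence of the errors?

Some structure is needed, since no regression estimator is consistent for all ergodic processes (Nobel, 1999). A known Lipschitz bound restores consistency, but without rates (Yakowitz et al., 1999). The closest quantitative results concern errors that are independent of the covariates. For independent covariates, Yang (2001) showed that the minimax rate is the worse of two rates: the usual one, and one determined by the dependence of the errors alone. See also Csörgő and Mielniczuk (1999) and Efromovich (1999). For dependent covariates, Mielniczuk and Wu (2004) and Kulik and Lorek (2011) analyse kernel estimators within specific long memory models. The latter find that the usual device for removing the effect of long memory errors fails when the covariates also have long memory.

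This paper treats an arbitrary design path and arbitrary stationary exogenous errors together. Let $\bar Z_T$ be the average response that would have been recorded with the covariate frozen at $x$ and nothing missing. Even this ideal average converges to $m$ at no guaranteed speed (Krengel, 1978). We show that, under an overlap condition on the design, this is the only loss apart from one logarithm. With known variance and Hölder constants, and with risks taken conditionally on the design, the results are as follows.

1. The minimax risk for $\bar Z_T$, over all estimators, equals the squared value of an explicit convex program. Its weights make the observation times balance every sinusoid at once (Theorem 3.1).
2. For an ergodic design this value tends to zero if and only if neighbourhoods of $x$ are observed in every phase of every cycle of the design (Theorem 3.2).
3. Under overlap, the rate of Chaouch and Laïb holds in probability for $\bar Z_T$, with $\log(e/\phi(h))$ in place of $\log T$ (Theorem 3.3). The estimator does not use the law of the design.
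4. When visits to the ball are rare and unpredictable, this logarithm is necessary, even for estimating $m$ when $\bar Z_T=m$ (Theorem 3.4). For polynomial visit frequencies this determines the minimax rate for $m$ (Corollary 3.5).

Several ingredients have antecedents. Minimax weights under bounded bias go back to Sacks and Ylvisaker (1978) and Donoho (1994). Least favourable spectra for linear estimation go back to Grenander (1957); see Moklyachuk and Sidei (2016) for missing observations. Pötscher and Preinerstorfer (2019) study how spectral concentration defeats autocorrelation robust tests. Balancing weights are familiar for incomplete data (Zubizarreta, 2015). The harmonic analysis is credited where it is used.

Section 2 gives the framework and Section 3 the main results. Section 4 contains examples and the comparison with the kernel estimator. Section 5 deals with conditional quantiles, and Section 6 contains the proofs.

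## 2 Framework and assumptions

Fix $x$, $y$ and known positive constants $L,\beta,\sigma$. All processes are jointly measurable. We call $(X_t,\zeta_t)_{t\in\mathbb R}$ the *design*, and write
$$\Psi_t=\psi_y(Y_t),\qquad r_t=L\,d(X_t,x)^\beta,\qquad I_t^h=\zeta_t\mathbf 1\{d(X_t,x)\le h\}.$$

**(A1) (Response.)** Conditionally on the design, there is a second order stationary process $Z$ with continuous covariance, mean $m$ and variance at most $\sigma^2$, such that $\mathbb E(\Psi_t-Z_t)^2\le r_t^2$ for almost every $t$ with $\zeta_t=1$.

A bar denotes an average over $[0,T]$, so that $\bar Z_T=T^{-1}\int_0^TZ_t\,dt$. For a fixed design path, let $\mathcal P$ be the class of laws of $(\Psi,Z)$ satisfying (A1). For $0\le v\le\sigma$, let $\mathcal P(v)$ be the subclass with $\operatorname{Var}\bar Z_T\le v^2$. Note that $\mathcal P(\sigma)=\mathcal P$. Put
$$R_T(v)=\inf_{\tilde m}\ \sup_{\mathcal P(v)}\ \{\mathbb E(\tilde m-m)^2\}^{1/2},$$
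where $\tilde m$ ranges over all estimators based on $(X_t,\zeta_t,\zeta_t\Psi_t)_{0\le t\le T}$.

For $f\in L^1[0,T]$ let $\hat f(\lambda)=\int_0^Tf_te^{i\lambda t}dt$ and $\|f\|_*=\sup_{\lambda\in\mathbb R}|\hat f(\lambda)|$. Let $u\equiv1/T$ on $[0,T]$. Let $\mathcal W$ be the set of real $w\in L^1[0,T]$ that vanish where $\zeta_t=0$ and satisfy $\int w=1$. Define
$$\hat m_w=\int_0^Tw_t\Psi_t\,dt,\qquad C_T(w)=\int_0^T|w_t|r_t\,dt+\sigma\|w-u\|_*,\qquad \Delta_T=\inf_{w\in\mathcal W}C_T(w).$$
Let $\Delta_T^0\le\Delta_T$ be the same infimum with $\lambda$ restricted to $\Gamma_T=\frac{2\pi}T(\mathbb Z\setminus\{0\})$. Both are infinite if $\mathcal W$ is empty.

Our estimator is $\hat m_T=\hat m_w$, where $w$ is chosen from the design so that $C_T(w)\le\Delta_T+\sigma/T$. A measurable choice exists: it suffices to search among the normalizations of $\zeta\mathbf 1\{r\le k\}f_j$, with $k\in\mathbb N$ and $(f_j)$ dense in $L^1[0,T]$.

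We also use
$$D_T(h)=\inf\{\|w-u\|_*:\ w\in\mathcal W,\ w\ge0,\ w_t=0\text{ when }I_t^h=0\},$$
which satisfies $\Delta_T\le Lh^\beta+\sigma D_T(h)$.

The remaining assumptions concern the design alone and are used only for rates. Fix a lag $\delta>0$ and a filtration $(\mathcal F_t)$ for which $I^h$ and $\pi_t^h=\mathbb P(I_t^h=1\mid\mathcal F_{t-\delta})$ are progressively measurable. The functions $\phi,\kappa,\gamma$ take values in $(0,1]$, and each inequality is required for all $t$.

**(A2) (Overlap.)** $\pi_t^h\ge\phi(h)$ a.s.

**(A2′) (Overlap in mean.)** $\mathbb E(1/\pi_t^h)\le1/\phi(h)$ and $\mathbb E\big(\delta^{-1}\int_t^{t+\delta}I_s^h/\pi_s^h\,ds\big)^2\le1/\kappa(h)$.

**(A3) (Unpredictable visits.)** $\mathbb P\big(\int_t^{t+\delta}I_s^h\,ds>0\mid\mathcal F_{t-\delta}\big)\le\gamma(h)$ a.s.

### 2.1 Comments on the assumptions

The model behind (A1) is $Y_t=G(X_t,U_t)$, where $U$ is stationary and independent of the design, and
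$$\|\psi_y(G(x',U_0))-\psi_y(G(x,U_0))\|_2\le L\,d(x',x)^\beta .$$
The responses are then missing at random, and $Z_t=\psi_y(G(x,U_t))$ has mean $m_\psi(x,y)$. A special case is the additive model $\Psi_t=m_\psi(X_t,y)+\varepsilon_t$, in which $\bar Z_T=m+\bar\varepsilon_T$. The errors may have long memory, cycles or a singular spectrum, and need not be ergodic. Feedback from the errors to the design, as in an autoregression, is excluded.

By comparison, condition (A3)(i) of Chaouch and Laïb makes the errors uncorrelated at distinct instants. A measurable stationary square integrable process is continuous in $L^2$. Read literally, that condition therefore forces the errors to vanish.

Condition (A2) is a one-sided counterpart of their conditional small ball factorization, combined with a positive response probability. It requires no stationarity, and $\pi_t^h$ may depend on the whole past in an unknown way. By Jensen's inequality, (A2) implies (A2′) with $\kappa=\phi$. For irregular paths $\kappa$ can be much larger than $\phi$. Condition (A3) is used only for lower bounds.

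## 3 Main results

We write $C$ for absolute constants, unless stated otherwise. The notation $a_T\asymp_Pb_T$ means that both ratios are $O_P(1)$.

### 3.1 Exact risk evaluation

**Theorem 3.1 (Quadratic risk).** *Fix $T$ and any design path with $\int_0^T\zeta_tdt>0$. Under (A1), $\mathbb E(\hat m_w-\bar Z_T)^2\le C_T(w)^2$ for every $w\in\mathcal W$ of finite cost. Moreover,*
$$\inf_{\tilde m}\ \sup_{\mathcal P}\ \mathbb E(\tilde m-\bar Z_T)^2=\Delta_T^2,\tag{3.1}$$
*and, for $0\le v\le\sigma$,*
$$\max(v,\Delta_T^0)\le R_T(v)\le v+\Delta_T.\tag{3.2}$$

In particular $\hat m_T-m=(\bar Z_T-m)+O_P(\Delta_T+1/T)$, whatever the dependence of the errors.

### 3.2 Consistency for ergodic designs

Suppose that $(X_t,\zeta_t)=(X_0,\zeta_0)\circ\theta_t$, where $(\theta_t)$ is an ergodic measure preserving flow on a standard probability space. An *eigenfunction* is a random variable $e$ with values in the unit circle $\mathbb T$ such that $e\circ\theta_t=e^{i\lambda t}e$ for some $\lambda$. It records the phase of a cycle, such as the time of day. Consider the following condition.

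**(E)** For every $h>0$, every finite family $e=(e_1,\dots,e_k)$ of eigenfunctions and every open $O\subset\mathbb T^k$ with $\mathbb P(e\in O)>0$, one has $\mathbb P(e\in O,\ I_0^h=1)>0$.

**Theorem 3.2 (Consistency).** *Let the design be ergodic. If (E) holds, then $D_T(h)\to0$ a.s. for each $h>0$, and $\Delta_T\to0$ a.s. If (E) fails, then $\liminf_T\Delta_T>0$ a.s.*

For a weakly mixing design, (E) only asks that $\mathbb P(I_0^h=1)>0$ for all $h$.

### 3.3 Convergence rates

In the next two theorems, $h$ and the law of the design may depend on $T$, while $\delta$ is fixed.

**Theorem 3.3 (Upper bounds).**

*(a) Assume (A2), and put $\rho=\sqrt{\delta\log(e/\phi(h))/(T\phi(h))}$. For all $T,K>0$,*
$$\mathbb P\big(\Delta_T>K(Lh^\beta+\sigma\rho)\big)\le C(K^{-1}+\rho).$$

*(b) Assume (A2′), and suppose that $\rho'=\sqrt{\log(T/\phi(h))/(T\kappa(h))}\to0$ as $T\to\infty$. Then $D_T(h)=O_P(\rho')$, so that $\Delta_T\le Lh^\beta+O_P(\rho')$.*

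**Theorem 3.4 (Lower bound).** *Assume (A3), with $\gamma=\gamma(h)\to0$ and $T\gamma/\log^3(1/\gamma)\to\infty$. Then*
$$\min\Big\{Lh^\beta,\ \sigma\sqrt{\frac{\log(1/\gamma)}{T\gamma}}\Big\}=O_P(\Delta_T^0).$$

**Corollary 3.5 (Minimax rate for the regression operator).** *Assume (A2′) and (A3) for all small $h$, and let $0\le v_T\le\sigma$.*

*(i) Suppose that $\kappa(h)\asymp\gamma(h)\asymp h^s$ for some $s>0$, and that $\phi(h)$ is bounded below by a power of $h$. Then*
$$R_T(v_T)\asymp_P v_T+\Big(\frac{\log T}T\Big)^{\beta/(2\beta+s)}.$$

*(ii) Suppose that $\log\phi(h)\sim\log\gamma(h)\sim-ch^{-a}$ with $a,c>0$, and that $v_T=o((\log T)^{-\beta/a})$. Then*
$$R_T(v_T)=(1+o_P(1))\,L\,(c/\log T)^{\beta/a}.$$

*In both cases $\hat m_T$ attains the stated order, with the same constant in (ii). It uses neither $v_T$ nor the law of the design.*

**Remark 3.6.** (i) Suppose that (A2) holds and that the spectral density of $Z$ is bounded by a fixed constant. By Plancherel's theorem, weights proportional to $I_t^h/\pi_t^h$ then have conditional variance $O_P(1/(T\phi))$. So when $\gamma\asymp\phi$, the price of arbitrary dependence is exactly a factor of order $\log(1/\phi)$ in the variance term.

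(ii) Take $X\equiv x$, with an unknown history dependent response probability that is at least a fixed $p>0$. Theorem 3.3(a) gives $\Delta_T=O_P(T^{-1/2})$. The time average of any stationary process of finite variance is thus recovered from the incomplete record at the parametric rate, with no logarithm.

(iii) The lower bounds concern the risk conditional on the design. For independent covariates, Yang's rate for the risk averaged over the design has no such logarithm. We do not decide whether this remains true under (A2) with an unknown design law.

### 3.4 Confidence intervals

Let $c_{1-\alpha/2}$ denote the standard normal quantile.

**Corollary 3.7.** *In the setting of Theorem 3.1, the interval $\hat m_w\pm C_T(w)/\sqrt\alpha$ covers $\bar Z_T$ with probability at least $1-\alpha$ throughout $\mathcal P$. Any interval with this property has maximal expected length at least $2c_{1-\alpha/2}\Delta_T$.*

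On $\mathcal P(v)$, replacing $C_T(w)$ by $C_T(w)+v$ gives an interval for $m$. In the additive model, $\bar\varepsilon_T$ cancels in contrasts. If the Hölder condition holds at two points $x$ and $x'$, adding the two half-lengths therefore gives a finite sample interval for $m_\psi(x,y)-m_\psi(x',y)$ under arbitrary stationary errors.

## 4 Examples

### 4.1 Curves renewed at regular times

Let $(\xi_k,z_k)_{k\in\mathbb Z}$ be adapted to a filtration $(\mathcal G_k)$, and suppose that for some constant $C_1$,
$$\phi(h)\le\mathbb P\big(z_k=1,\ d(\xi_k,x)\le h\mid\mathcal G_{k-1}\big)\le C_1\phi(h).$$
Let $\tau$ be an independent phase and put $(X_t,\zeta_t)=(\xi_k,z_k)$ for $k=\lfloor t+\tau\rfloor$. Then (A2) and (A3) hold with $\delta=1$ and $\gamma=\min(1,2C_1\phi)$, so the two terms in Theorems 3.3(a) and 3.4 match.

For an infinite dimensional case, take $\xi_k=S_k+B_k$ in $C[0,1]$ and $z_k=1$. Here the $B_k$ are independent Brownian motions. The sequence $(S_k)$ is independent of them and otherwise arbitrary, except that $x-S_k$ stays in a fixed Cameron–Martin ball. By the Cameron–Martin formula and Anderson's inequality, the condition holds with $\phi(h)\asymp\mathbb P(\|B_0\|_\infty\le h)$. Corollary 3.5(ii) applies with $a=2$ and $c=\pi^2/8$.

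### 4.2 Continuous irregular paths

In $\mathbb R^k$ with $k\ge3$, let $\zeta\equiv1$ and $X_t=S_t+W_t$, where $W_t=B_t-B_{t-1}$ for a Brownian motion $B$. Let $S$ be any independent process that is bounded and Lipschitz with deterministic constants. Take $\delta=1$, and let $\mathcal F_t$ be generated by $S$ and the increments of $B$ up to time $t$.

Then $\pi_t^h\asymp h^k$. For $|t-s|\le1$, each coordinate of $W_t$ has conditional variance at least $|t-s|$ given $W_s$. Hence
$$\mathbb P(I_s^h=I_t^h=1\mid S)\lesssim h^k\min(1,h^k|t-s|^{-k/2}),$$
and (A2′) holds with $\kappa\asymp h^{k-2}$.

On an interval $[t,t+h^2]$ write $W_s=(1-s+t)W_t+N_s$, with $N$ independent of $W_t$. A visit confines $W_t$ to a ball of radius $O(h+\sup|N|)$, which has probability $O(h^k)$. So (A3) holds with $\gamma\asymp h^{k-2}$, and
$$R_T(v)\asymp_Pv+(\log T/T)^{\beta/(2\beta+k-2)}.$$
The gain of two dimensions that Brownian irregularity brings in continuous time thus survives arbitrary stationary errors.

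### 4.3 Failure of the kernel estimator

In Section 4.1 take $x=0$, independent $\xi_k$ uniform on $[-1,1]$, and $\tau$ uniform on $[0,2)$. Let the $z_k$ be independent of each other and of the rest, with $\mathbb P(z_k=1)$ equal to $1$ for even $k$ and $1/2$ for odd $k$. This design is stationary and ergodic.

Consider the kernel estimator with weights proportional to $\zeta_tK(|X_t|/h_T)$. Here $K\ge0$ is bounded, supported by $[0,1]$ and has positive integral, $h_T\to0$ and $Th_T\to\infty$.

**Proposition 4.1.** *Let $a_T\downarrow0$. There is a centred stationary Gaussian process $\Psi$ of unit variance, with a spectral density and independent of the design, such that the following holds. With probability tending to one, the kernel estimator is conditionally Gaussian with standard deviation at least $a_T/10$. In contrast, with $\sigma=1$,*
$$\hat m_T-m=O_P\big((\log T/T)^{\beta/(2\beta+1)}\big).$$

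## 5 Application to conditional quantiles

For quantiles no moment condition is needed. We replace (A1) by the following assumption.

**(Q)** Conditionally on the design, there is a strictly stationary process $Y^x$ such that $|Y_t-Y_t^x|\le r_t$ whenever $\zeta_t=1$.

In the model of Section 2.1, $Y_t^x=G(x,U_t)$. Let $q_T$ be the quantile function of
$$F_T(y)=T^{-1}\int_0^T\mathbf 1\{Y_t^x\le y\}dt.$$
When $U$ is ergodic, $q_T(p)$ converges a.s. to the conditional quantile of order $p$, provided that this quantile is unique.

Choose from the design a weight $w$ as in the definition of $D_T(h)$, and an integer $J\ge1$. Let $\hat q$ be the quantile function of $y\mapsto\int w_t\mathbf 1\{Y_t\le y\}dt$, with $\hat q(p)=-\infty$ for $p\le0$ and $\hat q(p)=+\infty$ for $p>1$. Put
$$D=\|w-u\|_*,\qquad \epsilon=\alpha^{-1/2}\big(\sqrt2(J+1)D+2^{1-J}\big).$$

**Theorem 5.1.** *Assume (Q). With conditional probability at least $1-\alpha$, simultaneously for all $p\in(0,1)$,*
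$$\hat q(p-\epsilon)-Lh^\beta\le q_T(p)\le\hat q(p+\epsilon)+Lh^\beta.$$

Taking $J$ close to $\log_2(1/D)$ gives $\epsilon=O(D\log(1/D))$ as $D\to0$. Theorems 3.2 and 3.3(b) control the best value of $D$.

## 6 Proofs

We first establish five lemmas. For a vector $a=(a_0,\dots,a_{n-1})$, write $\hat a(\lambda)=\sum_ka_ke^{ik\lambda}$ and $\|a\|_*=\sup|\hat a|$. Let $U=(1/n,\dots,1/n)$. Norms on the circle refer to normalized Lebesgue measure. A *$p$-random set* contains each of $0,\dots,n-1$ independently with probability $p$.

**Lemma 6.1.** *Let $(\Gamma,\Delta)$ be either $(\mathbb R,\Delta_T)$ or $(\Gamma_T,\Delta_T^0)$, with $0<\Delta<\infty$. There exist a centred stationary Gaussian process $\varepsilon$, a standard normal variable $\xi$, a function $g$ and a number $a$ such that:*

- *$\varepsilon$ has variance at most $\sigma^2$ and spectrum in $\Gamma$;*
- *$\varepsilon^\perp=\varepsilon-\xi g$ is independent of $\xi$;*
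- *$a-\bar g=\Delta$, and $|a-g(t)|\le r_t$ for almost every $t\in[0,T]$ with $\zeta_t=1$.*

**Proof.** Give the real vector space $L^1(\zeta_tr_tdt)\times C_0(\Gamma;\mathbb C)$ the norm $\int|f|\zeta r+\sigma\sup|F|$. The pairs $(w,\hat w-\hat u)$, with $w\in\mathcal W$ of finite cost, form an affine set at distance $\Delta$ from the origin. By the Hahn–Banach theorem, some functional of norm one is identically $\Delta$ on this set.

Hence there are a function $b$ with $|b|\le r$ and a complex measure $\nu$ on $\Gamma$, of total variation $\sigma_0\le\sigma$, such that $g(t)=\operatorname{Re}\int e^{i\lambda t}\nu(d\lambda)$ satisfies
$$\int w(b+g)=\Delta+\bar g=:a$$
for all these $w$. It follows that $b+g=a$ almost everywhere on $\{\zeta=1\}$.

Write $\nu=\sigma_0e^{i\omega(\lambda)}\mu(d\lambda)$ with $\mu$ a probability measure. Let $B_1,B_2$ be independent Gaussian white noises on $(\Gamma,\mu)$. Put $\xi=B_1(\Gamma)$, and take a measurable version of
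$$\varepsilon_t=\sigma_0\int\cos(\lambda t+\omega)\,dB_1+\sigma_0\int\sin(\lambda t+\omega)\,dB_2 .$$
Its covariance is $\sigma_0^2\int\cos(\lambda(t-s))\,d\mu$, and $\mathbb E(\varepsilon_t\xi)=g(t)$. ∎

The next lemma is a quantitative form of the uniform Wiener–Wintner theorem of Bourgain (1990). For an ergodic flow, choose one eigenfunction $e_\lambda$ for each eigenvalue $\lambda$. These form a countable orthonormal family. Put $c_\lambda(f)=\mathbb E(f\overline{e_\lambda})$.

**Lemma 6.2.** *For bounded $f$, almost surely, $\limsup_T\|T^{-1}f\circ\theta_\cdot\|_*\le\sup_\lambda|c_\lambda(f)|$.*

**Proof.** Let $f_1=\sum_{\lambda\in\Lambda}c_\lambda(f)e_\lambda$ for a finite set $\Lambda$. Its frequencies are separated, so its contribution is at most $\sup|c_\lambda(f)|+O(1/T)$.

Put $f_2=f-f_1$ and $f_{2,t}=f_2\circ\theta_t$. Average the integral over shifts $s\in[0,H]$, at a cost $O(H/T)$, and apply the Cauchy–Schwarz inequality. This gives
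$$\|T^{-1}f_{2,\cdot}\|_*^2\le\frac1{H^2}\int_0^H\!\!\int_0^H\Big|\frac1T\int_0^Tf_{2,t+s}\overline{f_{2,t+s'}}\,dt\Big|\,ds\,ds'+O(H/T).$$
By Birkhoff's theorem, Fubini's theorem and dominated convergence, the right side converges a.s. to $H^{-2}\iint|\mathbb E f_{2,s}\overline{f_{2,s'}}|\,ds\,ds'$. By the Cauchy–Schwarz inequality and Wiener's lemma, the upper limit of this quantity as $H\to\infty$ is at most $(\sum_{\lambda\notin\Lambda}|c_\lambda(f)|^4)^{1/2}$. This is arbitrarily small for large $\Lambda$. ∎

The following lemma cuts the peaks off a trigonometric polynomial without enlarging its spectrum. It uses the analytic cut-off familiar from interpolation of Hardy spaces (see Kisliakov, 1999).

**Lemma 6.3.** *For $a\in\mathbb R^n$ and $K>0$ one can write $a=a'+a''$ in $\mathbb R^n$, with $\|a'\|_*\le2K$ and $\|a''\|_2\le8E$, where $E=\|\hat a\,\mathbf 1\{|\hat a|>K\}\|_{L^2}$.*

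**Proof.** Let $f=\log^+(|\hat a|/K)$, and let $\tilde f$ be its conjugate function. The function $G=\hat a\exp(-f-i\tilde f)$ has only nonnegative frequencies, and $|G|\le K$. Since $|1-e^{-z}|\le\min(2,|z|)$ when $\operatorname{Re}z\ge0$,
$$|\hat a-G|\le2|\hat a|\mathbf 1\{|\hat a|>K\}+K|f+i\tilde f|.$$
As $\|\tilde f\|_2\le\|f\|_2\le E/K$, we get $\|\hat a-G\|_2\le4E$.

Convolve $\hat a=G+(\hat a-G)$ with the Fejér kernel whose coefficients are $(1-|k|/n)_+$. This splits the vector $((1-k/n)a_k)$ into two vectors indexed by $0,\dots,n-1$. The first has $\|\cdot\|_*\le K$ and the second has $\|\cdot\|_2\le4E$. Applying the same argument to the reversed vector splits $(\frac{k+1}na_k)$ in the same way. Add the two decompositions, divide by $1+1/n$ and take real parts. ∎

The next lemma is the core of Theorem 3.3(a). Inverse probability weights alone would produce a factor $\log n$. We remove their spectral peaks with successive independent layers of the sample. This combines the iteration of de Leeuw, Kahane and Katznelson (1977) with the golfing scheme of Gross (2011). A related cyclic problem at fixed density underlies the Lovász number of random circulant graphs; see Bandeira et al. (2025) and Chen et al. (2026).

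**Lemma 6.4.** *Let $\rho_n=\sqrt{\log(e/p)/(np)}\le1$, and define*
$$c(S)=\min\big\{\|W\|_1+\rho_n^{-1}\|W-U\|_*:\ W\in\mathbb R^n\text{ vanishes off }S\big\}.$$
*If $S$ is $p$-random, then $\mathbb E\,c(S)\le C$.*

**Proof.** Let $S_0,S_1,\dots$ be independent, with $S_j$ a $p_j$-random set and $p_j=2^{-j-1}p$. Their union is $p'$-random for some $p'\le p$. Since $c$ is nonincreasing in $S$, it suffices to construct $W$ on this union.

Start from $a^0=U$. Given $a^j$, put
$$W^j=a^j\mathbf 1_{S_j}/p_j,\qquad b^j=a^j-W^j .$$
Apply Lemma 6.3 to $b^j$ at a level $K_j$ chosen below, and set $a^{j+1}=(b^j)''$. Stop if $a^{j+1}=0$. Then
$$a^j=W^j+(b^j)'+a^{j+1},\qquad\|(b^j)'\|_*\le2K_j.\tag{6.1}$$

*First layer.* The variable $\hat b^0(\lambda)$ is a sum of independent centred terms. Each is bounded by $2/(np)$, and their total variance is at most $2/(np)$. Let $k=2+3\log(1/p)$. Bernstein's inequality gives
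$$(\mathbb E|\hat b^0(\lambda)|^k)^{1/k}\le C\big(\sqrt{k/(np)}+k/(np)\big)\le C_0\rho_n.$$
With $K_0=eC_0\rho_n$, we obtain
$$\mathbb E\|a^1\|_2^2\le64K_0^{2-k}(C_0\rho_n)^k\le64K_0^2p^3 .$$

*Later layers.* Let $j\ge1$, and let $\mathbb E_j$ denote expectation given $S_0,\dots,S_{j-1}$. By independence,
$$\mathbb E_j|\hat b^j(\lambda)|^4\le3p_j^{-2}\|a^j\|_2^4+p_j^{-3}\|a^j\|_4^4\le4p_j^{-3}\|a^j\|_2^4 .$$
With $K_j=64p_j^{-3/2}\|a^j\|_2$, it follows that
$$\mathbb E_j\|a^{j+1}\|_2^2\le256\,K_j^{-2}p_j^{-3}\|a^j\|_2^4=\|a^j\|_2^2/16 .$$
Hence $\mathbb E\|a^j\|_2\le C4^{-j}p^{3/2}\rho_n$ for $j\ge1$.

*Conclusion.* Since $2^{3/2}<4$, we have $\sum_j\mathbb EK_j\le C\rho_n$. Also
$$\sum_j\mathbb E\|W^j\|_1=\sum_j\mathbb E\|a^j\|_1\le1+C\sqrt n\,p^{3/2}\rho_n\le C .$$
Thus $W=\sum_jW^j$ converges and $a^j\to0$, almost surely. Summing (6.1) gives $\|U-W\|_*\le2\sum_jK_j$. ∎

The converse rests on a Riesz product.

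**Lemma 6.5.** *Let $S$ be $p$-random, where $p\to0$ and $np/\log^3(1/p)\to\infty$. For $W\in\mathbb R^n$ put*
$$\epsilon(W)=\max_{j\in\mathbb Z_n}|\hat W(2\pi j/n)-\mathbf 1\{j=0\}|.$$
*Let $\epsilon_S$ be the infimum of $\epsilon(W)$ over all $W$ with $\sum_{k\notin S}|W_k|\le1/4$. Then $\sqrt{\log(1/p)/(np)}=O_P(\epsilon_S)$.*

**Proof.** Put $N=\lceil3np\rceil$, $\ell=\frac1{50}\log(1/p)$ and $\eta=\sqrt{\ell/N}\to0$. Let $t_1,\dots,t_N$ be independent and uniform on $\mathbb Z_n$, and let $M_k$ be the number of them equal to $k$.

With probability tending to one, their range has at least $2np$ points and $|S|\le2np$. Both sets are uniform given their sizes, so they can be coupled to make the range contain $S$ with probability tending to one. Enlarging $S$ decreases $\epsilon_S$. We may therefore take $S=\{k:M_k\ge1\}$.

*The test vector.* Write $\mathrm e(z)=\exp(2\pi iz/n)$. For $j\ne0$ define
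$$A(j)=\frac1{2\pi}\int_0^{2\pi}e^{-i\omega}\prod_{a=1}^N\big(1+2\eta\cos(2\pi jt_a/n+\omega)\big)\,d\omega=\sum_s\eta^{|s|}\,\mathrm e\Big(j\sum_as_at_a\Big).$$
The sum is over $s\in\{-1,0,1\}^N$ with $\sum_as_a=1$, and $|s|$ counts the nonzero entries. Let $B(j)$ be the part of this sum with $|s|\ge3$, so that $A(j)=\eta\sum_a\mathrm e(jt_a)+B(j)$. Set $A(0)=B(0)=0$.

The factors of the product are independent and nonnegative, with mean one. Hence $\mathbb E|A(j)|\le1$. The inequality $(1+z)^4\le1+4z+11z^2$ for $|z|\le1$ gives $\mathbb E|A(j)|^4\le e^{44\ell}$. Since $\mathbb E|\eta\sum_a\mathrm e(jt_a)|^4\le4\ell^2$, we also have $\mathbb E|B(j)|^4\le Ce^{44\ell}$.

Define the real vectors
$$z_k=\frac1n\sum_jB(j)\mathrm e(-jk),\qquad g_k=\frac1n\sum_jA(j)\mathrm e(-jk)=\eta\Big(M_k-\frac Nn\Big)+z_k .$$
For every $W$,
$$\Big|\sum_kW_kg_k\Big|\le\epsilon(W)\,\frac1n\sum_j|A(j)|,\qquad\text{and}\qquad\frac1n\sum_j|A(j)|=O_P(1).\tag{6.2}$$

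*The remainder.* We have
$$\|z\|_4^4=n^{-3}\sum_{j_1+j_2+j_3+j_4=0}B(j_1)B(j_2)B(j_3)B(j_4).$$
Call such a quadruple *generic* if the only $c\in\{-1,0,1\}^4$ with $\sum c_ij_i=0$ are $0$ and $\pm(1,1,1,1)$. After elimination of $j_4$, any other $c$ gives an equation with a coefficient $\pm1$ or $\pm2$. This equation has at most $2n^2$ solutions. By Hölder's inequality, the nongeneric quadruples contribute $O(e^{44\ell}/n)$ to $\mathbb E\|z\|_4^4$.

For a generic quadruple, expand the four factors. A term has nonzero mean only if its four vectors $s$ coincide. The mean of the product is therefore at most
$$\sum_{k\ge3}\frac{(2N\eta^4)^k}{k!}=O(\ell^6/N^3).$$
Consequently
$$N\,\mathbb E\|z\|_4^4=O\big(\ell^6/N^2+p^{6/50}\big)\to0.\tag{6.3}$$

*Conclusion.* Let $W$ satisfy $\sum_{k\notin S}|W_k|\le1/4$ and $\epsilon(W)\le\eta$. For large $n$, Parseval's identity gives $\|W\|_2\le2\eta$. Hence $\|W\|_1\le\frac14+2\eta\sqrt N\le3\eta\sqrt N$, and
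$$\|W\|_{4/3}\le(\|W\|_1\|W\|_2)^{1/2}\le\sqrt6\,\eta N^{1/4}.$$
By (6.3) and Hölder's inequality, $\sum_kW_kz_k=o_P(\eta)$ uniformly in $W$.

Next, $\mathbb E\|(M-1)_+\|_2^2\le N^2/n$ and $\eta N/\sqrt n\to0$. Therefore
$$\sum_kW_kM_k\ge1-\eta-\tfrac14-2\eta\|(M-1)_+\|_2=\tfrac34-o_P(1).$$
As $N/n\to0$, we get $\sum_kW_kg_k\ge(\frac34-o_P(1))\eta$, uniformly in $W$. Comparison with (6.2) gives $\eta=O_P(\epsilon_S)$. ∎

**Proof of Theorem 3.1 and Corollary 3.7.** Since $\int(w-u)=0$,
$$\hat m_w-\bar Z_T=\int w(\Psi-Z)+\int(w-u)(Z-m).$$
By Minkowski's inequality, the first term has $L^2$ norm at most $\int|w|r$. The second has variance $\int|\hat w-\hat u|^2d\mu_Z\le\sigma^2\|w-u\|_*^2$, where $\mu_Z$ is the spectral measure of $Z$. This proves all the upper bounds. Chebyshev's inequality gives the coverage.

For the lower bounds we may assume $\Delta>0$. Take the objects of Lemma 6.1, and for $M\in\mathbb R$ put
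$$Z_t=M+\varepsilon_t,\qquad\Psi_t=Z_t+\xi(a-g(t)).$$
This law belongs to $\mathcal P$, with $m=M$, and
$$\Psi_t=(M+a\xi)+\varepsilon_t^\perp,\qquad\bar Z_T=(M+a\xi)+\bar\varepsilon^\perp-\Delta\xi .$$
Give $M$ the prior $\mathcal N(0,K^2)$. The data are a function of $(M+a\xi,\varepsilon^\perp)$. Given this pair, $\bar Z_T$ is Gaussian with variance $s^2=\Delta^2K^2/(K^2+a^2)$. Every estimator therefore has maximal risk at least $s^2$, and $s\to\Delta$ as $K\to\infty$.

With $\Gamma=\mathbb R$ this proves (3.1). With $\Gamma=\Gamma_T$ we have $\bar\varepsilon=0$, so the laws belong to $\mathcal P(0)$ and $\bar Z_T=m$. Hence $R_T(v)\ge\Delta_T^0$. The Gaussian location model $\Psi_t\equiv Z_t\equiv M+v\xi$ gives $R_T(v)\ge v$.

Finally, let $\mathcal I$ be an interval with the required coverage, and let $\Phi$ be the standard normal distribution function. In the Bayesian model with $\Gamma=\mathbb R$, concavity gives
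$$1-\alpha\le\mathbb E\big[2\Phi(|\mathcal I|/2s)-1\big]\le2\Phi(\mathbb E|\mathcal I|/2s)-1.$$
Thus $\mathbb E|\mathcal I|\ge2c_{1-\alpha/2}\,s$. ∎

**Remark 6.6.** The lower bounds persist in two narrower models.

(i) Restart $\varepsilon$ with independent copies at the times of a Poisson process of rate $\lambda_0$. Set $\Psi=Z$ if a restart falls in $[0,T]$. The errors become exponentially strongly mixing, and the risk bound is multiplied by $e^{-\lambda_0T}$. In the case $\Gamma=\Gamma_T$, the variance of $\bar Z_T$ is at most $\lambda_0T\sigma^2$. Letting $\lambda_0\to0$ shows that mixing at an unknown rate improves neither (3.1) nor the bound $R_T(v)\ge\Delta_T^0$ for $v>0$.

(ii) Deterministic deviations suffice, up to a constant. For $\varsigma=\pm1$ take $M=-\varsigma a$ and $\Psi=Z+\varsigma(a-g)$. Both $\Psi$ and $\bar Z_T+\varsigma\Delta$ are then fixed functions of $(\xi-\varsigma,\varepsilon^\perp)$. The maximal risk is therefore at least $\Phi(-1)\Delta^2>\Delta^2/7$. If $t\mapsto X_t$ is one-to-one, these are two additive models with Gaussian errors and a Hölder condition at $x$.

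**Proof of Theorem 3.2.** Assume (E) and fix $h$. Let $\mathcal V$ be the convex set of bounded random variables $V\ge0$ that have mean one and vanish when $I_0^h=0$.

Given $e=(e_1,\dots,e_k)$ and $\eta>0$, partition $\mathbb T^k$ into finitely many Borel sets $Q$ of diameter at most $\eta$. Let $Q^\eta$ be the open $\eta$-neighbourhood of $Q$. By (E),
$$V=\sum_{Q:\ \mathbb P(e\in Q)>0}\mathbb P(e\in Q)\,\frac{\mathbf 1\{e\in Q^\eta,\ I_0^h=1\}}{\mathbb P(e\in Q^\eta,\ I_0^h=1)}$$
is well defined. It belongs to $\mathcal V$ and satisfies $|\mathbb E(V-1)\overline{e_j}|\le3\eta$ for $j\le k$.

Thus zero is a bounded coordinatewise limit, hence a weak limit in $c_0$, of sequences $(c_\lambda(V-1))_\lambda$ with $V\in\mathcal V$. By Mazur's theorem, for each $\eta>0$ some $V\in\mathcal V$ has $\sup_\lambda|c_\lambda(V-1)|\le\eta$.

Take $w_t$ proportional to $V\circ\theta_t$. Birkhoff's theorem and Lemma 6.2 give $\limsup D_T(h)\le\eta$ a.s. Hence $D_T(h)\to0$. Letting $h\to0$ along a sequence gives $\Delta_T\to0$.

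Now suppose that (E) fails for some $h$, $e$ and $O$. Choose a smooth $F:\mathbb T^k\to[0,1]$, supported in $O$, with $\mathbb EF(e)>0$. Let $A<\infty$ be the sum of the moduli of its Fourier coefficients. Almost surely, for almost every $t$, the function $g(t)=F(e\circ\theta_t)$ vanishes when $I_t^h=1$. It also equals a series of exponentials whose coefficients have total modulus at most $A$. For every $w\in\mathcal W$,
$$\bar g=\int wg-\int(w-u)g\le\max\{(Lh^\beta)^{-1},A/\sigma\}\,C_T(w).$$
Since $\bar g\to\mathbb EF(e)>0$ a.s., the conclusion follows. ∎

**Proof of Theorem 3.3.** We use the following normalization twice. If $\|w-u\|_*\le1/2$, then $c=\int w$ satisfies $|c-1|\le\|w-u\|_*$. Hence
$$c\ge1/2,\qquad\|w/c-u\|_*\le4\|w-u\|_*.\tag{6.4}$$

*(a)* We may assume $\rho\le1/2$. Put $n=\lfloor T/\delta\rfloor$, $\tau=T/n\ge\delta$ and $p=\phi(h)$. Then $\rho_n\le\sqrt2\rho\le1$. For $0\le s<\tau$ let
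$$S(s)=\{0\le k<n:\ I^h_{s+k\tau}=1\}.$$
By (A2), each $k$ belongs to $S(s)$ with conditional probability at least $p$, given the earlier indicators. So $S(s)$ stochastically contains a $p$-random set, and Lemma 6.4 gives $\mathbb E\,c(S(s))\le C$.

For each set $S$ fix a minimizer $W(S)$ in the definition of $c(S)$. Define $w_{s+k\tau}=W_k(S(s))/\tau$. This weight vanishes when $I_t^h=0$, and
$$\hat w(\lambda)-\hat u(\lambda)=\frac1\tau\int_0^\tau e^{i\lambda s}\sum_k\big(W_k(S(s))-1/n\big)e^{i\lambda\tau k}\,ds .$$
Consequently $\mathbb E\|w\|_1\le C$ and $\mathbb E\|w-u\|_*\le C\rho$. Outside an event of probability at most $C\rho$, (6.4) gives
$$\Delta_T\le2Lh^\beta\|w\|_1+4\sigma\|w-u\|_* .$$
Markov's inequality completes the proof of (a).

*(b)* Put $V_t=I_t^h/\pi_t^h$. By (6.4), it suffices to prove that $\|V-1\|_*=O_P(T\rho')$. This is an estimate of Salem–Zygmund type on the whole line. An integrated exponential moment lets us avoid any regularity assumption on $V$.

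Let $J_j=[(j-1)\delta,j\delta)\cap[0,T]$ and $A_j=\int_{J_j}V$. Let $\mathbb E_j$ denote expectation given $\mathcal F_{(j-2)\delta}$. Then $\mathbb E_jV_t=1$ on $J_j$, $\mathbb EA_j^2\le\delta^2/\kappa$ and $\mathbb EV_t^2\le1/\phi$.

Put $\vartheta=\kappa\rho'$, which is at most one for large $T$. On $J_j$ define
$$V_t'=V_t\mathbf 1\{A_j\le1/(2\vartheta)\},\qquad f_t=V_t'-\mathbb E_jV_t' .$$
The truncation costs
$$\mathbb E\int_0^T|V-1-f|\le4\vartheta\sum_j\mathbb EA_j^2=O(T\rho').$$

It remains to bound $\|f\|_*$. We treat the real part and the even blocks; the other three cases are identical. Let $G_j(\lambda)=\int_{J_j}f_t\cos(\lambda t)\,dt$, and let $F_j=G_2+G_4+\dots+G_j$. We have $\mathbb E_jG_j=0$ and $|\vartheta G_j|\le1$. Moreover, using Plancherel's theorem for the second bound,
$$\mathbb E_jG_j(\lambda)^2\le a_j:=\mathbb E_jA_j^2,\qquad\int\mathbb E_jG_j^2\,d\lambda\le b_j:=2\pi\int_{J_j}\mathbb E_jV_t^2\,dt .$$

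Put $H_j=\int(\cosh(\vartheta F_j)-1)\,d\lambda$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_jH_j\le(1+\vartheta^2a_j)H_{j-2}+\vartheta^2b_j .$$
Let $F$ and $H$ be the terminal values, and let $\Pi=\prod_{j\text{ even}}(1+\vartheta^2a_j)$. Dividing by the predictable partial products and summing gives $\mathbb E(H/\Pi)\le2\pi T/\phi$. Also $\log\Pi=O_P(\vartheta^2T/\kappa)$.

The function $F$ has exponential type at most $T$ and vanishes at infinity. By Bernstein's inequality $\|F'\|_\infty\le T\|F\|_\infty$, so $|F|\ge\|F\|_\infty/2$ on an interval of length $1/T$. Therefore
$$\|F\|_\infty\le\frac2\vartheta\log(2+2TH)=O_P\Big(\frac{\log(T/\phi)}\vartheta+\frac{\vartheta T}\kappa\Big)=O_P(T\rho').\qquad∎$$

**Proof of Theorem 3.4.** Put $n=\lfloor T/(2\delta)\rfloor$ and $\tau=T/n\in[2\delta,4\delta]$. Let
$$S=\Big\{0\le k<n:\ \int_{k\tau}^{k\tau+\delta}I_t^h\,dt>0\Big\}.$$
These intervals are at least $\delta$ apart. By (A3), $S$ is stochastically contained in a $\gamma$-random set. Lemma 6.5 and monotonicity give $\sqrt{\log(1/\gamma)/(T\gamma)}=O_P(\epsilon_S)$.

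Let $\chi$ be the symmetric tent function on $[0,\delta]$ of height $2\tau/\delta\le8$, so that $\int\chi=\tau$. For $w\in\mathcal W$ put $W_k=\int w_t\chi(t-k\tau)\,dt$. On an interval with $k\notin S$, almost every $t$ has $w_t=0$ or $r_t>Lh^\beta$. Hence
$$\sum_{k\notin S}|W_k|\le\frac8{Lh^\beta}\int|w|r .$$

For $0\le j<n$, the function $\sum_{k\in\mathbb Z}e^{2\pi ijk/n}\chi(t-k\tau)$ has the Fourier series
$$\sum_{l\in\mathbb Z}\tau^{-1}\hat\chi(-\lambda_l)e^{i\lambda_lt},\qquad\lambda_l=2\pi(j+ln)/T .$$
Its constant term is $\mathbf 1\{j=0\}$, and all its other frequencies lie in $\Gamma_T$. Since $|\hat\chi(\lambda)|\le C\tau/(1+\delta^2\lambda^2)$, its coefficients have total modulus at most $C$. Integrating against $w$, and using $\hat u=0$ on $\Gamma_T$, gives
$$\epsilon(W)\le C\sup_{\Gamma_T}|\hat w-\hat u|.$$
Either $\int|w|r>Lh^\beta/32$, or $\epsilon(W)\ge\epsilon_S$. Thus $\Delta_T^0\ge\min\{Lh^\beta/32,\ \sigma\epsilon_S/C\}$. ∎

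**Proof of Corollary 3.5.** For (i), apply Theorems 3.3(b) and 3.4 with $h=(\log T/T)^{1/(2\beta+s)}$, and then use (3.2).

For (ii), put $h_\pm=(1\pm\eta)(c/\log T)^{1/a}$. At $h_+$, Theorem 3.3(b) applies with $\kappa=\phi$, and $\rho'$ is at most a negative power of $T$. Thus $\Delta_T\le Lh_+^\beta(1+o_P(1))$.

At $h_-$ we have $T\gamma(h_-)\to0$. With probability tending to one, $I^{h_-}$ then vanishes almost everywhere on $[0,T]$, and so $\Delta_T^0\ge Lh_-^\beta$. Let $\eta\to0$ and use (3.2).

Finally, the error of $\hat m_T$ on $\mathcal P(v)$ is at most $v+\Delta_T+\sigma/T$. ∎

**Proof of Proposition 4.1.** Choose a probability density $f$ on $[\pi-1,\pi+1]$ that gives mass at least $a_T^2$ to $\{|\lambda-\pi|\le1/(10T)\}$ for all large $T$. Let $\Psi=Z$ be centred Gaussian with covariance $\int\cos(\lambda t)f(\lambda)d\lambda$. Then $\operatorname{Var}\bar Z_T\le T^{-2}$, and (A2) holds with $\phi(h)=h/2$. Theorems 3.1 and 3.3(a) give the rate of $\hat m_T$.

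Let $w$ be the normalized kernel weight. By the law of large numbers, its masses on the even and odd cells tend in probability to $2/3$ and $1/3$. The average of $e^{i\pi t}$ over a full cell has modulus $2/\pi$ and changes sign from one cell to the next. Hence $|\hat w(\pi)|\to2/(3\pi)>1/5$ in probability.

Since $\hat w$ is $T$-Lipschitz, $|\hat w|\ge1/10$ on $\{|\lambda-\pi|\le1/(10T)\}$ with probability tending to one. The conditional variance $\int|\hat w|^2f$ is then at least $a_T^2/100$. ∎

**Proof of Theorem 5.1.** We combine Rademacher–Menshov chaining with the transference argument of Calderón (1968). Fix the design and a path of $Y^x$ on $[0,2T]$. Define the rank
$$\operatorname{rk}(t)=\frac1{2T}\operatorname{Leb}\{s\in[0,2T]:\ Y_s^x<Y_t^x,\text{ or }Y_s^x=Y_t^x\text{ and }s\le t\}.$$
It is uniformly distributed on $[0,1]$ under normalized Lebesgue measure. Up to a null set, each $\{Y^x\le y\}$ has the form $\{\operatorname{rk}\le z\}$.

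For an interval $A\subset[0,1]$ and $0\le s\le T$, put
$$G_s(A)=\int_0^T(w_t-u_t)\mathbf 1\{\operatorname{rk}(t+s)\in A\}\,dt.$$
Plancherel's theorem gives $T^{-1}\int_0^TG_s(A)^2ds\le2D^2|A|$. Let $N_j(s)$ be the largest $|G_s(A)|$ over the dyadic intervals of length $2^{-j}$. Its norm in $L^2(ds/T)$ is therefore at most $\sqrt2D$.

An interval $[0,z]$ consists of at most one dyadic interval of each level $1,\dots,J$, together with a part $A'$ of an interval $A$ of level $J$. Since $w\ge0$, we have $|G_s(A')|\le|G_s(A)|+2^{1-J}$. Thus
$$\Xi(s):=\sup_y\Big|\int_0^T(w_t-u_t)\mathbf 1\{Y_{t+s}^x\le y\}\,dt\Big|\le\sum_{j=1}^JN_j(s)+N_J(s)+2^{1-J}.$$
It follows that $T^{-1}\int_0^T\Xi(s)^2ds\le\alpha\epsilon^2$ for every path.

By stationarity, the law of $\Xi(s)$ does not depend on $s$. Hence $\mathbb E\,\Xi(0)^2\le\alpha\epsilon^2$, and $\Xi(0)\le\epsilon$ with probability at least $1-\alpha$. On this event, $q_T(p)$ lies between the $w$-weighted quantiles of $Y^x$ of orders $p-\epsilon$ and $p+\epsilon$. These differ from the corresponding values of $\hat q$ by at most $Lh^\beta$. ∎
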